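# How Much of the Fundamental Correlation Can a Trading Crowd Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mean Field Game of portfolio trading of Lehalle and Mouzouni, the orders of the crowd bias the usual estimates of correlations. We determine how much of this distortion can be removed from prices by any method, in the quadratic model with heterogeneous preferences and at least three assets. The data are $M$ equally spaced returns on each of $N$ independent days, and the normalized daily trading cost of the crowd is at most $R$ in root mean square. Let $M\to\infty$ with $M^{-1}\log(R\sqrt N)\to r$, and let $G$ be Catalan's constant. For $r<8G/\pi$, the minimax mean squared error for a fundamental correlation is asymptotic to $1/((1-\kappa)NM)$, where the lost fraction $\kappa$ is an explicit function of $r$ given by elliptic integrals. If $R$ itself grows at an exponential rate above $8G/\pi$, two markets with correlations close to $+1$ and $-1$ can have exactly the same law of returns. The upper bounds hold for every equilibrium, at any level of market impact. The lower bounds come from explicit equilibria in which one asset has no permanent impact and becomes illiquid as $M$ grows.

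## 1. Introduction

In the execution model of Almgren and Chriss [1], one investor weighs trading costs against price risk. Cardaliaguet and Lehalle [6] placed a continuum of such investors in a Mean Field Game (MFG), where the average trading speed moves the price. Lehalle and Mouzouni [13] extended the game to portfolios and drew a statistical consequence. When initial inventories vary from day to day, the empirical covariance of intraday returns is the fundamental covariance plus an excess term produced by the crowd. Their calibration separates the two terms by setting the fundamental part to a fixed fraction of the observed average.

This leaves open whether the fundamental correlation can be recovered from prices, and how accurately. We answer this question for the quadratic model of [13] with heterogeneous preferences. Some restriction on the crowd is necessary. We bound its daily cost of execution and risk, in natural units, by a number $R$ in root mean square.

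Suppose there are at least three assets, observed through $M$ returns per day on $N$ independent days, and let $M\to\infty$ with $M^{-1}\log(R\sqrt N)\to r$. We prove that for $r<8G/\pi$ the worst crowd destroys exactly a fraction $\kappa$ of the information about a correlation. This fraction is given parametrically by

$$
r=\frac4\pi\int_0^vK(u)\,du,\qquad 
\kappa=\frac4{\pi^2}\int_0^vK\big(\sqrt{1-u^2}\big)\,du,\qquad 0\le v\le1,
\tag{1.1}
$$

where $K(u)=\int_0^{\pi/2}(1-u^2\sin^2x)^{-1/2}dx$. The optimal accuracy is reached by filtering each day's returns with a projection that involves no market parameter. The fraction reaches $1$ at $r=8G/\pi$. Thus a crowd can hide the correlation completely, and the least cost of doing so is $(10.30\ldots)^{M+o(M)}$ (Theorem 3.3). By contrast, the bin-by-bin covariances studied in [13] can be made uninformative at a cost polynomial in $M$.

The proof shows that one explicit ellipsoid describes the order flows available at a given cost, up to polynomial factors. The flows of every equilibrium lie inside it, whatever the impact and the preferences (Proposition 2.1). Conversely, one population realizes all of it in the liquid assets (Proposition 2.2). This population relies on portfolio trading: hedged positions in an illiquid asset are cheap to carry, and they allow flows that grow toward the close.

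The lower bounds need heterogeneous preferences, at least three assets, and one asset with no permanent impact and volume of order $M^{-6}$. The positive impacts and the volumes of the other assets are arbitrary. We make no claim of optimality for two assets or identical preferences, and we do not optimize polynomial factors.

The closest work on this inverse problem is that of Cont and Wagalath [8, 9], who compute the excess covariance caused by fire sales and estimate the liquidation flows behind it. Leclère and Rosenbaum [12] study a different heterogeneous mean field model, in which aggregate impact can cancel a predictable signal. The bias that a drift causes in volatility estimates is studied in [11]. A random mean is used to obtain lower bounds for variance estimation in [17], and we use the same idea. We know of no earlier minimax bound for this game.

Several tools are borrowed. Proposition 2.1 uses a symmetric linearization of the kind familiar for quadratic eigenvalue problems [16]. One step of Proposition 2.2 follows Case's singular solutions of the transport equation [7]. The eigenvalue estimate of Section 3.1 applies the method of constrained equilibrium measures and discrete Zolotarev problems [3, 4, 5, 14]. Catalan's constant is known to govern the conditioning of Vandermonde and Krylov matrices [2] and of Fourier submatrices [15]. Our contributions are the two-sided description of equilibrium flows and the resulting statistical theorem.

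Section 2 recalls the model, bounds its flows and constructs the extremal crowd. Section 3 estimates the axes of the ellipsoid, proves the minimax theorem and draws consequences for intraday patterns.

## 2. The Order Flows of a Heterogeneous Crowd

### 2.1. The Mean Field Game Model

The trading day is $[0,1]$. The prices of $d$ assets follow

$$
dS_t=dW_t+\mathbb A\mu_t\,dt .
$$

Here $W$ is a Brownian motion with positive definite covariance $\Sigma$, the matrix $\mathbb A=\operatorname{diag}(\alpha_i)\ge0$ is the permanent impact, and $\mu$ is the average trading speed. We write $\sigma_i^2=\Sigma_{ii}$ and $\Lambda=\operatorname{diag}(\Lambda_i)$ with $\Lambda_i=2\eta_i/V_i$, where $\eta_i>0$ is a cost coefficient and $V_i>0$ a daily volume.

Investors have types $a$ with probability law $\bar m$. Type $a$ has a risk aversion $\gamma^a\ge0$ and a positive diagonal terminal penalty $\mathbf A^a$, both bounded and measurable in $a$. Given $\mu$, an investor chooses an inventory path $q$ to minimize

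$$
\int_0^1\Big(\frac12\dot q\cdot\Lambda\dot q+\frac{\gamma^a}2q\cdot\Sigma q-\mathbb A\mu\cdot q\Big)dt+q(1)\cdot\mathbf A^aq(1).
$$

This problem is strictly convex and its Euler–Lagrange equation is linear. Equilibria are therefore characterized by the following system for the mean inventory $E^a$ of each type [13, Section 2.2]:

$$
\Lambda\ddot E^a=\gamma^a\Sigma E^a-\mathbb A\mu,\qquad 
\mu=\int\dot E^a\,d\bar m,\qquad 
\Lambda\dot E^a(1)+2\mathbf A^aE^a(1)=0.
\tag{2.1}
$$

An *equilibrium* is any solution of (2.1) in $C^2([0,1];L^2(\bar m;\mathbb R^d))$. A *market* consists of the parameters above and a random equilibrium independent of $W$. As in [13, Section 3], the randomness represents the inventories received at the open. Different days are independent and identically distributed.

The daily cost of execution and risk, and its normalized version, are

$$
J=\frac12\int_0^1\!\!\int\big(\dot E^a\cdot\Lambda\dot E^a+\gamma^aE^a\cdot\Sigma E^a\big)\,d\bar m\,dt,
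\qquad 
Q=J\,\max_i\frac{\alpha_i^2V_i}{\sigma_i^2\eta_i}.
$$

By Jensen's inequality, $J$ is at most the average of the corresponding individual costs. The number $Q$ is dimensionless and bounds $\int_0^1(\alpha_i\mu^i/\sigma_i)^2dt$, the squared daily Sharpe ratio of the drift of any asset. We denote by $\mathcal M(R)$ the class of all $d$-asset markets with $\mathbb E\,Q^2\le R^2$.

Cut the day into $M\ge2$ equal bins with midpoints $t_j=(j-\frac12)/M$. For a function $y$ on $[0,1]$, define $\mathsf b(y)\in\mathbb R^M$ by

$$
\mathsf b(y)_j=\sqrt M\int_{(j-1)/M}^{j/M}y(t)\,dt.
$$

The vector of the $M$ returns (price increments) of asset $i$ is

$$
\delta S^i=\frac{\sigma_i}{\sqrt M}\,(\xi^i+f^i),\qquad f^i=\frac{\alpha_i}{\sigma_i}\,\mathsf b(\mu^i).
\tag{2.2}
$$

The vectors $(\xi^1_j,\dots,\xi^d_j)$ are independent centered Gaussians, whose covariance is the fundamental correlation matrix. They are independent of $f$.

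Finally, set

$$
X^a=\Lambda^{1/2}E^a,\quad w=\Lambda^{1/2}\mu,\quad k_a=\sqrt{\gamma^a},\quad 
\Theta=(\Lambda^{-1/2}\Sigma\Lambda^{-1/2})^{1/2},\quad B=\Lambda^{-1}\mathbb A,\quad D^a=2\Lambda^{-1}\mathbf A^a .
$$

Then (2.1) becomes

$$
\ddot X^a=k_a^2\Theta^2X^a-Bw,\qquad w=\int\dot X^a\,d\bar m,\qquad \dot X^a(1)+D^aX^a(1)=0,
\tag{2.3}
$$

and $2J=\int_0^1\int(|\dot X^a|^2+|k_a\Theta X^a|^2)\,d\bar m\,dt$. We write $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$.

### 2.2. A Constraint on Every Equilibrium

Our ellipsoid is defined by the $M\times M$ matrix

$$
H_{jl}=\frac{\pi}{2M\sin\big(\frac\pi2(t_j+t_l)\big)}=\int_0^\infty\frac{x^{j+l-2}}{1+x^{2M}}\,dx .
$$

For $p\in\mathbb R^M$, put $P(x)=\sum_jp_jx^{j-1}$ and $P_*(x)=\sum_jp_jx^{M-j}$. Substituting $x\mapsto1/x$ on $(1,\infty)$ gives $p\cdot Hp=\int_0^1(P^2+P_*^2)/(1+x^{2M})\,dx$. Hence $H$ is positive definite and

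$$
\frac12\int_0^1(P^2+P_*^2)\le p\cdot Hp\le\int_0^1(P^2+P_*^2).
\tag{2.4}
$$

The orthonormal Legendre polynomial of degree $n$ on $[0,1]$ is bounded by $\sqrt{2n+1}$. By Cauchy–Schwarz, every polynomial $P$ of degree less than $M$ thus satisfies

$$
\max_{[0,1]}P^2\le M^2\int_0^1P^2 .
\tag{2.5}
$$

**Proposition 2.1.** *For every equilibrium and every asset $i$,*

$$
f^i\cdot H^{-1}f^i\le2M^2Q .
$$

*Proof.* In the Hilbert space $L^2(\bar m;\mathbb R^d)^2$, let $\mathbf z(t)=(\dot X^a(t),k_a\Theta X^a(t))_a$. By (2.3), $\dot{\mathbf z}=\mathcal L\mathbf z$, where

$$
\mathcal L(x,y)=\Big(k_a\Theta y^a-B\int x\,d\bar m,\ \ k_a\Theta x^a\Big)_a .
$$

This operator is bounded and self-adjoint, because $\Theta$ and $B$ are symmetric. With the constant unit vector $\mathbf e=(e_i,0)$, we have

$$
w^i(t)=\langle\mathbf e,e^{t\mathcal L}\mathbf z(0)\rangle,\qquad \int_0^1\|e^{t\mathcal L}\mathbf z(0)\|^2dt=2J .
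$$

Fix $p\in\mathbb R^M$ and let $F(\lambda)=p\cdot\mathsf b(e^{\lambda\,\cdot})$. For $\lambda\le0$ we have $F(\lambda)=cP(e^{\lambda/M})$, where $c$ is the first coordinate of $\mathsf b(e^{\lambda\,\cdot})$. For $\lambda>0$ we have $F(\lambda)=cP_*(e^{-\lambda/M})$, where $c$ is the last coordinate. In both cases $c^2\le\int_0^1e^{2\lambda t}dt$. By (2.4) and (2.5),

$$
F(\lambda)^2\le2M^2(p\cdot Hp)\int_0^1e^{2\lambda t}dt\qquad(\lambda\in\mathbb R).
$$

Integrating against the spectral measure of $\mathbf z(0)$ gives

$$
\big(p\cdot\mathsf b(w^i)\big)^2=\langle\mathbf e,F(\mathcal L)\mathbf z(0)\rangle^2\le\|F(\mathcal L)\mathbf z(0)\|^2\le2M^2(p\cdot Hp)\,2J .
$$

Since $f^i=\alpha_i\sigma_i^{-1}\Lambda_i^{-1/2}\,\mathsf b(w^i)$, it follows that $(p\cdot f^i)^2\le2M^2Q\,(p\cdot Hp)$. Take $p=H^{-1}f^i$. ∎

The proof needs neither smallness of $\mathbb A$ nor uniqueness of the equilibrium.

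### 2.3. A Crowd With Prescribed Flows

For the converse, two constraints must be met. Every investor reacts to the flow we want to create, and every investor must satisfy the terminal condition. Both are handled exactly, since $H$ has exponentially small eigenvalues and a polynomially small error would be too large.

**Proposition 2.2.** *Fix $d\ge2$, impacts $\alpha_1,\dots,\alpha_{d-1}>0$ and $\alpha_d=0$, and positive numbers $\eta_1,\dots,\eta_d,V_1,\dots,V_{d-1}$. Let $\mathcal S$ be a compact set of positive definite matrices satisfying $(\Sigma^{-1})_{id}\ne0$ for all $i$. There are constants $c,C>0$ with the following property. For each $M\ge2$, with $V_d=cM^{-6}$, there is one population $(\bar m,\gamma^a,\mathbf A^a)$ such that, for all $\Sigma\in\mathcal S$:*

*(i) an equilibrium is uniquely determined by its initial inventories;*

*(ii) any vectors $f^1,\dots,f^{d-1}\in\mathbb R^M$ are produced in (2.2) by an equilibrium that depends linearly on them and satisfies*

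$$
Q\le CM^{20}\sum_{i<d}f^i\cdot H^{-1}f^i .
$$

*Proof.* Constants below depend only on the fixed data.

**Step 1: the population.** Let $\varepsilon=\Lambda_d^{-1/2}$. Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $\Theta$, with orthonormal eigenvectors $u_1,\dots,u_d$, and write $\omega=u_d$. As $\varepsilon\to0$, uniformly on $\mathcal S$,

$$
\varepsilon^2\Theta^{-2}\to(\Sigma^{-1})_{dd}\,e_de_d^\top .
$$

Thus $\varepsilon^2/\theta_d^2\to(\Sigma^{-1})_{dd}$ and, with a suitable sign, $\omega\to e_d$. For $i<d$, row $i$ of the identity $\omega=\theta_d^2\Theta^{-2}\omega$ gives

$$
\omega_i/\varepsilon\to\Lambda_i^{1/2}(\Sigma^{-1})_{id}/(\Sigma^{-1})_{dd}\ne0 .
$$

By interlacing, $\theta_{d-1}^2$ is at least the smallest eigenvalue of the leading $(d-1)\times(d-1)$ block of $\Theta^2$, which does not depend on $\varepsilon$. For small $\varepsilon$ we therefore have, with uniform constants,

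$$
\theta_n\asymp1\ \ (n<d),\qquad \theta_d\asymp\varepsilon,\qquad |\omega_i|\asymp\varepsilon\ \ (i<d),\qquad \omega_d\ge\tfrac12 .
\tag{2.6}
$$

The direction $\omega$ is a hedged position in the illiquid asset.

Take $L=C_1M^2$ and $\varepsilon=c_1M^{-3}$. The types are pairs $(k,l)$, uniformly distributed on $[1/L,L]\times\{0,\dots,d\}$. With $e_0=0$, their preferences are

$$
\gamma^{k,l}=k^2,\qquad D^{k,l}=k(I+e_le_l^\top).
$$

Choosing first $C_1$ large and then $c_1$ small, we ensure (2.6) and

$$
\frac{2\theta_n}L\le\frac1{4M},\quad 4M^2\le\frac{\theta_nL}2\quad(n<d),\qquad 
\theta_dL\le\frac1{8M},\qquad \|B\|\int k^{-1}d\bar m\le2 .
\tag{2.7}
$$

To prove (i), let $X$ solve (2.3) with $X(0)=0$, and put $\bar X=\int X^a\,d\bar m$. Multiplying the equation by $X^a$ and integrating gives

$$
2J+\int X^a(1)\cdot D^aX^a(1)\,d\bar m=\tfrac12\bar X(1)\cdot B\bar X(1).
$$

By Cauchy–Schwarz and the last condition in (2.7), the right side is at most $\int k|X^a(1)|^2d\bar m$. Since $D^a\ge kI$, we get $J=0$ and hence $X=0$.

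**Step 2: the flow.** Let

$$
\Omega=\Big\{\lambda:\frac1{4M}\le|\lambda|\le4M^2\Big\},\qquad 
\mathcal E_\lambda(t)=\frac{e^{\lambda t}}{\max(1,e^\lambda)},\qquad 
\widetilde H=\int_\Omega\mathsf b(\mathcal E_\lambda)\mathsf b(\mathcal E_\lambda)^\top d\lambda .
$$

Note that $0<\mathcal E_\lambda\le1$ on $[0,1]$. The substitution $x=e^{-|\lambda|/M}$ gives

$$
p\cdot\widetilde Hp=\int_{e^{-4M}}^{e^{-1/(4M^2)}}\frac{(1-x)^2}{x\log^2x}\,(P^2+P_*^2)\,dx .
$$

The weight is at least $1$, and the omitted part of $[0,1]$ has length at most $1/(2M^2)$. By (2.5) and (2.4), $\widetilde H\ge H/2$. For $i<d$ and $\lambda\in\Omega$, set

$$
\phi_i(\lambda)=\frac{\sigma_i\Lambda_i^{1/2}}{\alpha_i}\ \mathsf b(\mathcal E_\lambda)\cdot\widetilde H^{-1}f^i .
$$

Whatever $\phi_d$ is, the flow $w(t)=\int_\Omega\mathcal E_\lambda(t)\phi(\lambda)\,d\lambda$ produces the required $f^1,\dots,f^{d-1}$.

For $1\le n\le d$ and $\lambda'\in\Omega$, define

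$$
\Delta_n=\{\lambda:\theta_n/L\le|\lambda|\le\theta_nL\},\qquad 
\chi_n(\lambda')=\frac1{|\Delta_n|}\,\mathrm{p.v.}\!\int_{\Delta_n}\frac{d\lambda}{\lambda-\lambda'},\qquad 
\psi_n=u_n\cdot B\phi .
$$

For $n<d$, (2.7) gives $\Omega\subset\Delta_n$, and direct integration gives $|\Delta_n|\,|\chi_n|\le\log3$. The set $\Delta_d$ is at distance at least $1/(8M)$ from $\Omega$, so $|\chi_d|\le8M$.

Since $\alpha_d=0$, the functions $\psi_n$ do not involve $\phi_d$, and $|\psi_d|\le C\varepsilon\sum_{i<d}|\phi_i|$. We may therefore define $\phi_d$ by the equation $\omega\cdot\phi=\chi_d\psi_d$. Using (2.6) and $\widetilde H\ge H/2$, we obtain

$$
\|\phi\|_{L^2(\Omega)}^2\le C\sum_{i<d}f^i\cdot H^{-1}f^i .
\tag{2.8}
$$

**Step 3: trajectories consistent with the flow.** Let $c_n=|\Delta_n|(u_n\cdot\phi-\chi_n\psi_n)$ on $\Omega$, and $c_n=0$ elsewhere. Our choice of $\phi_d$ makes $c_d=0$. For $\lambda\in\Delta_n$, set

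$$
\zeta_n(\lambda,t)=c_n(\lambda)\mathcal E_\lambda(t)+\mathrm{p.v.}\!\int_\Omega\frac{\psi_n(\lambda')\mathcal E_{\lambda'}(t)}{\lambda-\lambda'}\,d\lambda' .
$$

The principal value operator is skew-adjoint on $L^2(\mathbb R)$ and has norm $\pi$. Hence $\zeta_n$ is smooth in $t$ with values in $L^2(\Delta_n)$, and

$$
\partial_t\zeta_n=\lambda\zeta_n-u_n\cdot Bw,\qquad 
\frac1{|\Delta_n|}\int_{\Delta_n}\zeta_n\,d\lambda=\int_\Omega\Big(\frac{c_n}{|\Delta_n|}+\chi_n\psi_n\Big)\mathcal E_\lambda\,d\lambda=u_n\cdot w .
$$

For $n<d$ we have $|\Delta_n|\asymp M^2$, so the mean of $\zeta_n^2$ over $\Delta_n$ is at most $CM^2\|\phi\|^2$. For $n=d$, we have the pointwise bound $|\zeta_d|\le8M|\Omega|^{1/2}\|\psi_d\|\le C\|\phi\|$.

For $1/L\le|k|\le L$, let $Z_k=\sum_n\zeta_n(k\theta_n,\cdot)\,u_n$. Then $\dot Z_k=k\Theta Z_k-Bw$, and the mean of $Z_k$ is $w$. For $k>0$, put

$$
Y_k=(2k\Theta)^{-1}(Z_k-Z_{-k}).
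$$

It follows that $\dot Y_k=\frac12(Z_k+Z_{-k})$ and $\ddot Y_k=k^2\Theta^2Y_k-Bw$. Moreover, for every $t\in[0,1]$,

$$
\int\dot Y_k\,d\bar m=w,\qquad \int\big(|\dot Y_k|^2+|k\Theta Y_k|^2\big)\,d\bar m\le CM^2\|\phi\|^2 .
\tag{2.9}
$$

**Step 4: the terminal conditions.** We add corrections that cancel when averaged over $l$. Fix $k$. Let $\beta=\dot Y_k(1)+kY_k(1)$ and $\beta_l=e_l\cdot\beta$. For scalars $y_0,\dots,y_d$ to be chosen, set

$$
z_l=(I+\Theta)^{-1}\big((d+1)\beta_le_l-\beta-y_l\omega\big),
$$

$$
X^{k,l}(t)=Y_k(t)+\frac1k\Big(e^{k\Theta(t-1)}z_l+y_l\cosh\big(k\theta_d(t-1)\big)\,\omega\Big).
$$

The added term solves $\ddot X=k^2\Theta^2X$, and

$$
\dot X^{k,l}(1)+kX^{k,l}(1)=\beta+(I+\Theta)z_l+y_l\omega=(d+1)\beta_le_l .
$$

For $l=0$ this is the terminal condition. For $l\ge1$, the terminal condition reduces to

$$
e_l\cdot\big(kY_k(1)+z_l+y_l\omega\big)=-(d+1)\beta_l .
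$$

The left side is affine in $y_l$ with slope $\omega_l\theta_d/(1+\theta_d)$, whose modulus is at least $\varepsilon^2/C$. This determines $y_1,\dots,y_d$. Take $y_0=-\sum_{l\ge1}y_l$. Then $\sum_ly_l=0$ and $\sum_lz_l=0$, so the mean flow remains $w$. Thus $X$ solves (2.3), and it is linear in $f$.

It remains to bound the cost. Since $k|Y_k|\le C\varepsilon^{-1}|k\Theta Y_k|$, we have

$$
|y_l|+|z_l|\le C\varepsilon^{-3}\big(|\dot Y_k(1)|+|k\Theta Y_k(1)|\big).
$$

Also $\|e^{k\Theta(t-1)}\|\le1$ and $k\theta_d\le1$. The correction therefore changes $\dot X$ and $k\Theta X$ by at most $C(|y_l|+|z_l|)$. By (2.9), $J\le C\varepsilon^{-6}M^2\|\phi\|^2\le CM^{20}\|\phi\|^2$. Since $Q\le CJ$, (2.8) completes the proof. ∎

## 3. Recovering the Fundamental Correlation

### 3.1. The Axes of the Ellipsoid

Let $h_1\ge\dots\ge h_M$ be the eigenvalues of $H$. The classical integrals $\int_0^1K(u)\,du=2G$ and $\int_0^1K(\sqrt{1-u^2})\,du=\pi^2/4$ show that (1.1) defines an increasing homeomorphism

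$$
\Psi:[0,1]\to[0,r_*],\qquad \Psi(\kappa)=r,\qquad r_*=\frac{8G}\pi=2.332\ldots
$$

**Proposition 3.1.** *For $M\ge2$,*

$$
h_{n+1}\le100M^{14}e^{-M\Psi(n/M)}\quad(0\le n<M),\qquad 
h_n\ge\frac{e^{-M\Psi(n/M)}}{100M^{14}}\quad(1\le n\le M).
$$

*In particular, $h_n=e^{-M\Psi(n/M)+o(M)}$ uniformly in $n$.*

*Proof.* Let $\ell(x)=-\log|\sin(\pi x/2)|$ and $g(t,s)=\ell(t-s)-\ell(t+s)$.

**Step 1: elimination.** The identity

$$
\frac1{\sin(x+y)}-\frac{\sin2z}{\sin(x+z)\sin(y+z)}=\frac{\sin(x-z)}{\sin(x+z)}\cdot\frac1{\sin(x+y)}\cdot\frac{\sin(y-z)}{\sin(y+z)}
$$

shows that Gaussian elimination of an index $l$ from $H$ multiplies row and column $j$ by $\pm e^{-g(t_j,t_l)}$. After eliminating a set $\mathcal Z$ of $n$ indices, the Schur complement therefore has diagonal entries

$$
s_j(\mathcal Z)=H_{jj}\exp\Big(-2\sum_{l\in\mathcal Z}g(t_j,t_l)\Big),\qquad j\notin\mathcal Z .
\tag{3.1}
$$

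This complement, padded with zeros, is positive semidefinite and differs from $H$ by a matrix of rank $n$. Also, $h_n$ is at least the smallest eigenvalue of the principal submatrix $H_{\mathcal Z}$. Hence

$$
h_{n+1}\le\sum_{j\notin\mathcal Z}s_j(\mathcal Z),\qquad 
\frac1{h_n}\le\operatorname{tr}H_{\mathcal Z}^{-1}=\sum_{j\in\mathcal Z}\frac1{s_j(\mathcal Z\setminus\{j\})} .
\tag{3.2}
$$

**Step 2: a potential.** For $0<u<1$, let $\varrho_u(s)=\frac2\pi(\sin^2\pi s-u^2)^{-1/2}$ where $\sin\pi s>u$, and let $\varrho_u=0$ elsewhere on $[0,1]$. Put $u'=\sqrt{1-u^2}$. The substitution $y=\cos\pi s$ gives $\int_0^1\varrho_u=4K(u')/\pi^2$.

The potential $U_u(t)=\int_0^1g(t,s)\varrho_u(s)\,ds$ vanishes at $0$ and $1$. It is absolutely continuous, since $\varrho_u\in L^{3/2}$ and the Hilbert transform is bounded on that space. From $\partial_tg=\pi\sin\pi s/(\cos\pi t-\cos\pi s)$ we get

$$
U_u'(t)=\frac2\pi\,\mathrm{p.v.}\!\int_{-u'}^{u'}\frac{dy}{(\cos\pi t-y)\sqrt{u'^2-y^2}}=
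\begin{cases}0,&\sin\pi t>u,\\[2pt] 
\dfrac{2\operatorname{sgn}(\cos\pi t)}{\sqrt{u^2-\sin^2\pi t}},&\sin\pi t<u.\end{cases}
$$

Integrating shows that $U_u\le2K(u)/\pi$, with equality where $\sin\pi t\ge u$.

Choose $v$ so that $\kappa=n/M$ in (1.1), and let

$$
\varrho(s)=\int_0^v\varrho_u(s)\,du=\frac2\pi\arcsin\min\Big(1,\frac v{\sin\pi s}\Big).
$$

Then $0\le\varrho\le1$ and $\int_0^1\varrho=n/M$. Its potential $U=\int_0^vU_u\,du$ satisfies

$$
2U(t)\le\Psi(n/M),\qquad\text{with equality wherever }\varrho(t)<1 .
\tag{3.3}
$$

**Step 3: discretization.** Let $\Phi(s)=M\int_0^s\varrho$. Let $\mathcal Z$ be the set of indices $j$ with $\lfloor\Phi(j/M)\rfloor>\lfloor\Phi((j-1)/M)\rfloor$. Since $\Phi$ increases by at most $1$ on each bin, $\mathcal Z$ has $n$ elements. The counting function of $\{t_l:l\in\mathcal Z\}$ differs from $\Phi$ by at most $2$, and agrees with it at $0$ and $1$. If $j\notin\mathcal Z$, then bin $j$ contains a point where $\varrho<1$.

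We claim that for every $j$ and every $t$ in bin $j$,

$$
\Big|\sum_{l\in\mathcal Z\setminus\{j\}}g(t_j,t_l)-MU(t)\Big|\le6\log M+2 .
\tag{3.4}
$$

Replace $\ell$ by $\ell_M=\min(\ell,\log M)$ in $g$. Since $\ell(x)\le\log(1/|x|)$ on $[-1,1]$, this changes no term of the sum. Over one period, $\ell_M$ has total variation $2\log M$, and $\ell-\ell_M$ has integral at most $2/M$. As $s$ runs over $[0,1]$, the points $t-s$ and $t+s$ together cover one period. The errors are then bounded as follows:

- Restoring the term $l=j$, if $j\in\mathcal Z$, costs at most $\log M$.
- Replacing the sum by the integral against $d\Phi$ costs at most $4\log M$, by integration by parts.
- Moving $t_j$ to $t$ costs at most $M\cdot\frac1{2M}\cdot2\log M=\log M$.
- Removing the truncation costs at most $2$.

This proves (3.4). Now insert (3.3) and (3.4) into (3.1) and (3.2), and use $\pi/(2M)\le H_{jj}\le\pi/2$. Both bounds follow, since $\pi e^4/2<100$. The last assertion follows from the uniform continuity of $\Psi$. ∎

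### 3.2. Estimation From Intraday Returns

We observe the returns of all assets on $N$ days and estimate $\rho=\Sigma_{12}/(\sigma_1\sigma_2)$. Let $\Pi_n$ be the orthogonal projection that removes the first $n$ eigenvectors of $H$. Writing $\delta S^{i,\tau}$ for the returns on day $\tau$, define

$$
\widehat\rho_n=\frac{\sum_\tau\Pi_n\delta S^{1,\tau}\cdot\Pi_n\delta S^{2,\tau}}{\big(\sum_\tau|\Pi_n\delta S^{1,\tau}|^2\big)^{1/2}\big(\sum_\tau|\Pi_n\delta S^{2,\tau}|^2\big)^{1/2}} .
$$

**Proposition 3.2.** *There is an absolute constant $C$ such that, for $d\ge2$, $0\le n<M$ and every market in $\mathcal M(R)$,*

$$
\big(\mathbb E(\widehat\rho_n-\rho)^2\big)^{1/2}\le\frac{1-\rho^2}{\sqrt{N(M-n)}}+\frac C{N(M-n)}+\frac{CM^2Rh_{n+1}}{M-n} .
$$

*Proof.* Put $\nu=N(M-n)$ and $\vartheta=2M^2Rh_{n+1}$. The estimator is the correlation computed from the $2\times2$ matrix with entries

$$
\nu^{-1}\sum_\tau\Pi_n(\xi^{i,\tau}+f^{i,\tau})\cdot\Pi_n(\xi^{i',\tau}+f^{i',\tau}),\qquad i,i'\in\{1,2\}.
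$$

Write its deviation from the true correlation matrix as $T=T^0+T^1$, where $T^0$ is the deviation when $f=0$. The matrix $T^0$ is the error of an empirical covariance of $\nu$ independent Gaussian pairs. Hence $\mathbb E|T^0|^4\le C\nu^{-2}$.

Proposition 2.1 gives $|\Pi_nf^i|^2\le2M^2h_{n+1}Q$ on each day. By independence of $\xi$ and $f$, each sum of mixed terms has $L^2$ norm at most $\sqrt{N\vartheta}$. The sum of the terms quadratic in $f$ has $L^2$ norm at most $N\vartheta$. Each entry of $T^1$ thus has $L^2$ norm at most

$$
\frac{2\sqrt{N\vartheta}+N\vartheta}\nu\le\frac{1+2N\vartheta}\nu .
$$

Use Taylor's formula when $|T|\le\frac12$, and the bound $|\widehat\rho_n|\le1$ otherwise. With an absolute constant,

$$
\widehat\rho_n-\rho=T_{12}-\frac\rho2(T_{11}+T_{22})+O\big(\min(|T|,|T|^2)\big).
$$

The minimum is at most $4|T^0|^2+2|T^1|$. The linear expression evaluated at $T^0$ has mean zero and variance $(1-\rho^2)^2/\nu$. The triangle inequality in $L^2$ concludes the proof. ∎

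We now show that no estimator does better asymptotically. Define

$$
\mathfrak R(N,M,R)=\inf_{\widehat\rho}\ \sup_{\mathcal M(R)}\ \mathbb E(\widehat\rho-\rho)^2,
$$

where the infimum runs over all measurable functions of the observed returns.

**Theorem 3.3.** *Fix $d\ge3$. Let $M\to\infty$, and let $N\ge1$ and $R\ge1$ depend on $M$.*

*(i) If $M^{-1}\log(R\sqrt N)\to r<r_*$, then*

$$
\mathfrak R(N,M,R)\sim\frac1{\big(1-\Psi^{-1}(r)\big)NM} .
$$

*(ii) If $\liminf M^{-1}\log(R\sqrt N)>r_*$, then*

$$
\mathfrak R(N,M,R)=\min\big(1,Re^{-r_*M}\big)^2\,e^{o(M)} .
$$

*(iii) Suppose $\liminf M^{-1}\log R>r_*$. For each $\bar\rho\in(0,1)$ and all large $M$, the class $\mathcal M(R)$ contains two markets with correlations $\bar\rho$ and $-\bar\rho$ whose observed returns have the same law. Consequently $\mathfrak R(N,M,R)\to1$, whatever $N$ is.*

*Proof.* **Upper bounds.** In case (i), put $\kappa=\Psi^{-1}(r)$, fix $\kappa'\in(\kappa,1)$, and take $n=\lceil\kappa'M\rceil$. By Proposition 3.1, $R\sqrt N\,h_{n+1}$ is exponentially small in $M$. Proposition 3.2 then gives $\limsup NM\,\mathfrak R\le1/(1-\kappa')$. Let $\kappa'\downarrow\kappa$.

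In case (ii), take $n=M-1$. The root mean squared error is at most $C(N^{-1/2}+M^2Rh_M)$. Here $h_M=e^{-r_*M+o(M)}$, and $N^{-1/2}\le Re^{-r_*M}$ for large $M$. Finally, the estimator $0$ always has risk at most $1$.

**A family of markets.** Fix $\bar\rho\in(0,1)$. Let $\Sigma(\rho)$ be the symmetric matrix with unit diagonal, $\Sigma_{12}=\rho$, $\Sigma_{id}=s$ for $i<d$, and all other off-diagonal entries zero. For small $s>0$ it is positive definite whenever $|\rho|\le\bar\rho$. The last column of its inverse is proportional to

$$
\Big(-\frac s{1+\rho},\,-\frac s{1+\rho},\,-s,\dots,-s,\,1\Big).
$$

So Proposition 2.2 applies to this family, for any fixed choice of the other parameters allowed there.

Let $0<\rho_0\le\bar\rho$ and $0\le n\le M$. For $|\rho|\le\rho_0$, draw $(f^1,f^2)$ each day as a centered Gaussian vector, independent of $W$, with covariance

$$
\begin{pmatrix}\rho_0&-\rho\\-\rho&\rho_0\end{pmatrix}\otimes(I-\Pi_n).
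$$

Take all other $f^i$ equal to zero; for $i=d$ this is automatic. Proposition 2.2 realizes these vectors in a market with

$$
(\mathbb E\,Q^2)^{1/2}\le CM^{21}\rho_0/h_n
\tag{3.5}
$$

if $n\ge1$, and with $Q=0$ if $n=0$.

Express the rescaled returns $\sqrt M\,\delta S^i$ in the eigenbasis of $H$. Each day then gives $M$ independent centered Gaussian vectors in $\mathbb R^d$. The first $n$ have covariance $\Sigma(0)+\rho_0(e_1e_1^\top+e_2e_2^\top)$, which does not depend on $\rho$. The other $M-n$ have covariance $\Sigma(\rho)$.

**Lower bound in (i).** Take $\rho_0=N^{-1/2}M^{-1/4}$ and $n=\lfloor\kappa'M\rfloor$, with $0<\kappa'<\kappa$, or $\kappa'=0$ if $\kappa=0$. By (3.5) and Proposition 3.1, these markets belong to $\mathcal M(R)$ for large $M$. The Fisher information of the data is $N(M-n)\mathcal I(\rho,s)$, where

$$
\mathcal I(\rho,s)=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\partial_\rho\Sigma)^2\big]
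$$

is continuous and $\mathcal I(0,0)=1$.

The van Trees inequality [10] bounds the Bayes risk from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $\rho_0^{-1}\cos^2(\pi\rho/(2\rho_0))$ on $[-\rho_0,\rho_0]$ has information $\pi^2/\rho_0^2$. Therefore

$$
\mathfrak R(N,M,R)\ge\Big(N(M-n)\max_{|\rho|\le\rho_0}\mathcal I(\rho,s)+\pi^2N\sqrt M\Big)^{-1}.
$$

Multiply by $NM$ and let $M\to\infty$. Then let $s\to0$ and $\kappa'\to\kappa$.

**Lower bounds in (ii) and (iii).** Take $n=M$ and $\rho_0=\min\big(\bar\rho,\,Rh_M/(CM^{21})\big)$, with $C$ as in (3.5). The markets with $\rho=\pm\rho_0$ belong to $\mathcal M(R)$ and give the same law of the data. Hence $\mathfrak R\ge\rho_0^2$, which proves (ii). Under the hypothesis of (iii), $\rho_0=\bar\rho$ for large $M$, and $\bar\rho<1$ is arbitrary. ∎

**Remark 3.4.** The markets within each family above differ only in $\Sigma$ and in the law of the initial inventories. The lower bounds thus persist if the statistician knows the impacts, the liquidities and the whole distribution of preferences. By Proposition 2.2(i), they involve no selection among multiple equilibria.

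### 3.3. Stylized Facts

**Bin-by-bin covariances fail at polynomial cost.** In the markets of Proposition 2.2, the vectors $f^1,\dots,f^{d-1}$ may have any joint law. Every sequence of positive semidefinite excess covariances of the liquid assets is therefore attainable, including sequences that rise at the close.

A flat distortion is much cheaper than a general one. In the family $\Sigma(\rho)$, take $f^i=x_i\mathbf 1$ for $i=1,2$, where $\mathbf 1=(1,\dots,1)$. Let $(x_1,x_2)$ be centered Gaussian, with variances $\bar\rho$ and covariance $-\rho$. By (2.4) and (2.5), $\mathbf 1\cdot H^{-1}\mathbf 1\le2M^2$, so these markets lie in $\mathcal M(CM^{22})$. In every bin, the covariance matrix of returns is independent of $\rho$. These matrices are the large-$N$ limits of the estimator in [13, Section 3.1].

**Moderate crowds cost few returns.** As $u\to0$, we have $K(u)\to\pi/2$ and $K(\sqrt{1-u^2})\sim\log(1/u)$. Hence $\Psi^{-1}(r)\sim\frac2{\pi^2}r\log\frac1r$ as $r\to0$. If $R$ and $N$ are polynomial in $M$, Propositions 3.1 and 3.2 show that removing $O(\log^2M)$ components per day already gives the asymptotic minimax accuracy of a market with no crowd.

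When $\log M\ll\log R\ll M$, the number of components at stake is asymptotically

$$
n_0=\frac2{\pi^2}\,\log R\ \log\frac M{\log R}.
$$

Indeed, for fixed $\delta\in(0,1)$ we have $M\Psi((1\pm\delta)n_0/M)=(1\pm\delta+o(1))\log R$. By Propositions 2.1 and 3.1, removing $n=\lceil(1+\delta)n_0\rceil$ components makes $\mathbb E|\Pi_nf^i|^2\to0$ uniformly on $\mathcal M(R)$. By (3.5), for $d\ge3$ a crowd in $\mathcal M(R)$ can erase all information about $\rho\in[-\bar\rho,\bar\rho]$ from $\lfloor(1-\delta)n_0\rfloor$ components.

**Excess volatility requires serial correlation.** Our last bound is explicit and holds for any number of assets.

**Proposition 3.5.** *Consider a market in $\mathcal M(R)$. If the return of asset $i$ in bin $j$ is uncorrelated with its returns in all other bins of the day, then*

$$
\operatorname{Var}(\delta S^i_j)\le\frac{\sigma_i^2}M\Big(1+\pi MR\,\sin(\pi t_j)\prod_{l=1}^{j-1}\tan^4\frac{\pi l}{2M}\Big).
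$$

*For the liquid assets in Proposition 2.2, the bound on the excess variance is attained up to a factor $CM^{22}$.*

*Proof.* Let $\Gamma$ be the covariance matrix of $f^i$. The returns have covariance $\sigma_i^2(I+\Gamma)/M$, so the hypothesis says that $\Gamma_{jl}=0$ for $l\ne j$. By Proposition 2.1,

$$
\Gamma_{jj}(H^{-1})_{jj}\le\operatorname{tr}(H^{-1}\Gamma)\le2M^2R .
$$

Put $x=\pi/(2M)$. Formula (3.1), with all indices except $j$ eliminated, gives

$$
\frac1{(H^{-1})_{jj}}=x\sin(\pi t_j)\,p_j^2,\qquad 
p_j=\frac{\prod_{l=1}^{j-1}\sin lx\ \prod_{l=1}^{M-j}\sin lx}{\prod_{l=j}^{j+M-1}\sin lx}.
$$

Here $p_1=1$ and $p_{j+1}/p_j=\tan^2jx$, which proves the inequality. For the last assertion, apply Proposition 2.2 to a vector $f^i$ supported on bin $j$, with a uniformly random sign and squared size $R/(CM^{20}(H^{-1})_{jj})$. ∎

For five-minute returns on a US trading day, $M=78$. For $7\le j\le72$, that is, between 10:00 and 15:30, the coefficient of $R$ in Proposition 3.5 is below $10^{-26}$. The calibration in [13] attributes to the crowd a variance comparable to the fundamental one within this window. Unless $R$ is of order $10^{26}$ or more, the model can produce such an excess only together with serially correlated returns, whatever the distribution of preferences.
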